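\documentclass[12pt,onecolumn,draftclsnofoot,letterpaper]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb,algorithm,algpseudocode,booktabs}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Fundamental Limits of Sparse Transitions in Non-Stationary Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernstein-based regret bounds for non-stationary Markov decision processes (MDPs) improve when every state has few successors. We determine how much such sparsity can save. Suppose that the state moves along the edges of a connected graph $G$, and let $\ell$ be the largest number of leaves in a spanning tree of $G$. For every $G$ we prove a dynamic regret lower bound of order $(D^2\ell AV)^{1/3}T^{2/3}$, and we match it up to logarithmic factors for long horizons. Here $D$ bounds the diameter of the MDPs, $A$ is the number of actions, $V$ is the variation budget and $T$ is the horizon. The lower bound needs $D$ and $A$ to be at least constant multiples of the diameter and the maximum degree of $G$. Thus the cost of drift is governed by the maximum leaf number, and not by the number of states or successors. For birth-and-death chains it does not depend on the number of states, while on a comb it is as large as for unrestricted MDPs.
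\end{abstract}

\section{Introduction}
In many applications of online reinforcement learning (RL) to communication systems, the state changes only locally. A buffer gains or loses one packet, or a channel moves to an adjacent fading level. The possible moves are known from the design of the system, but their probabilities are unknown and drift with the traffic. We ask how much this structure can lower the regret of the best possible agent.

Following Li \cite{li}, we speak of \emph{endogenous} uncertainty for the randomness of rewards and transitions, and of \emph{exogenous} uncertainty for the drift of their laws. The first is reduced by keeping old samples and the second by discarding them.

For a time-homogeneous Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$, Jaksch \textit{et al.} \cite{jao} proved a regret lower bound $\Omega(\sqrt{DSAT})$. It is attained up to logarithmic factors for large $T$ \cite{zhangji,boone,zamir}. Anselmi \textit{et al.} \cite{anselmi} removed $S$ from the leading term for a particular stationary queue.

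Under drift of total size $V$, Ortner \textit{et al.} \cite{ortner} obtained the regret $\tilde O(DS\sqrt A\,V^{1/3}T^{2/3})$, and Cheung \textit{et al.} \cite{cheung} obtained a rate of $V^{1/4}T^{3/4}$ with less prior knowledge. For the algorithm VB-UCRL, Li \cite{li} gave the bound
\begin{equation}\label{eq:li}
\tilde O\big(D\sqrt{\Gamma SA}\,V^{1/3}T^{2/3}\big),
\end{equation}
where $\Gamma$ is the largest number of successors of a state-action pair, with emphasis on the case $\Gamma=O(1)$. Wei and Luo \cite{weiluo} reached the leading term $\tilde O(DS^{2/3}A^{1/3}V^{1/3}T^{2/3})$ without sparsity. The best lower bound we know of is $\Omega((D^2SAV)^{1/3}T^{2/3})$ \cite[Prop.~1]{mao}, \cite{zhou}. There the adversary chooses the pattern of possible moves, so the bound does not say what is achievable for a given pattern.

We settle this question for undirected patterns. Let $G$ be the graph of possible moves and let $\ell$ be the largest number of leaves in a spanning tree of $G$.
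\begin{itemize}
\item For every $G$, we prove a lower bound $\Omega((D^2\ell AV)^{1/3}T^{2/3})$ (Theorem~\ref{thm:lower}). The hard instances have fixed, known rewards and $\Gamma=2$.
\item We show that this bound is tight up to logarithmic factors for long horizons (Theorem~\ref{thm:upper}). The algorithm restarts the estimate of each transition probability on its own schedule.
\item For graphs of bounded degree, it follows that \eqref{eq:li} can be improved by the factor $D^{1/3}S^{1/2}A^{1/6}\ell^{-1/3}$ and no further, up to logarithms. On a path the optimal rate is $(D^2AV)^{1/3}T^{2/3}$, a factor $S^{1/3}$ below the lower bound for unrestricted MDPs.
\end{itemize}

Section~\ref{sec:pre} collects known facts. Section~\ref{sec:problem} states the problem and the algorithm. Section~\ref{sec:limit} proves both bounds, using lemmas from the Appendix. Section~\ref{sec:disc} compares them with earlier results, and Section~\ref{sec:concl} concludes.

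\section{Preliminaries}\label{sec:pre}
\subsection{Fundamentals of MDPs and Support Graphs}
An MDP has a state space $\mathcal S$ of size $S\ge3$, an action space of size $A\ge2$, rewards in $[0,1]$ with means $r(s,a)$, and transition probabilities $p(s'|s,a)$. Its diameter is at most $D$ if every state can be reached from every other in expected time at most $D$.

When a pair $(s,a)$ is understood, we write, for $F:\mathcal S\to\mathbb R$,
\[
\partial F(s')=F(s')-F(s),\qquad LF=\sum_{s'}p(s'|s,a)\,\partial F(s'),\qquad QF=\sum_{s'}p(s'|s,a)\,\partial F(s')^2 .
\]
Thus $LF$ is the expected increment of $F$, and
\begin{equation}\label{eq:square}
L(F^2)=2F(s)\,LF+QF .
\end{equation}
If $F$ takes values in $[0,B]$ and $p(\cdot|s,a)$ is moved by $d$ in the norm $\|\cdot\|_1$, then $LF$ and $QF$ change by at most $Bd$ and $B^2d$. We use this without further comment.

\begin{proposition}[See \cite{puterman,regal,jao}]\label{prop:bellman}
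In an MDP of diameter at most $D$, the optimal average reward $g\in[0,1]$ and some $h:\mathcal S\to[0,D]$ satisfy $g=\max_a(r+Lh)$ at every state. For any state $o$, the minimal expected time $\tau:\mathcal S\to[0,D]$ to hit $o$ satisfies $\min_aL\tau=-1$ at every $s\ne o$.
\end{proposition}

Let $G$ be a connected simple undirected graph on $\mathcal S$, with adjacency $s\sim s'$ and graph diameter $R$. An MDP is \emph{supported on $G$} if $p(s'|s,a)>0$ implies $s'=s$ or $s'\sim s$. Its diameter is then at least $R$, so we assume $D\ge R$. We call $s$ a \emph{corridor state} if its degree is at most two, and a \emph{junction} otherwise.

The maximum leaf number satisfies $2\le\ell<S$. Every subtree of $G$ has at most $\ell$ leaves, because attaching a new vertex to a tree never lowers its number of leaves. A breadth-first tree shows that
\begin{equation}\label{eq:size}
S\le1+\ell R\le2\ell D .
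\end{equation}

\begin{proposition}[Bankevich and Karpov \cite{bk}]\label{prop:bk}
If $G$ has $n$ vertices of degree different from two, then $\ell\ge(n-2)/4+2$. In particular, there are at most $4\ell$ junctions.
\end{proposition}

\subsection{A Useful Concentration Inequality}
\begin{proposition}[A form of Freedman's inequality \cite{freedman}]\label{prop:freedman}
Let $(X_t)$ be adapted with $|X_t|\le B$, let $0<\gamma\le1/B$ and $x>0$, and let $\E_t$ denote expectation given the past before $X_t$. With probability at least $1-2e^{-x}$, for all $n$,
\[
\Big|\sum_{t\le n}(X_t-\E_tX_t)\Big|\le\gamma\sum_{t\le n}\E_tX_t^2+\frac x\gamma .
\]
\end{proposition}
This follows from $e^y\le1+y+y^2$ for $|y|\le1$ and the maximal inequality for nonnegative supermartingales.

\section{Problem Formulation and Entrywise-Restart Solution}\label{sec:problem}
\subsection{Problem Formulation}
An environment consists of an initial state $s_1$ and a sequence of MDPs $(r_t,p_t)$, $1\le t\le T$, fixed in advance. At step $t$ the agent plays $a_t$ in state $s_t$. It observes a reward with mean $r_t(s_t,a_t)$ and a state $s_{t+1}$ drawn from $p_t(\cdot|s_t,a_t)$. We write $L_t$ for the operator $L$ of $p_t$. Put $\delta_T=0$ and, for $t<T$,
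\[
\delta_t=\max_{s,a}|r_{t+1}(s,a)-r_t(s,a)|+\max_{s,a}\|p_{t+1}(\cdot|s,a)-p_t(\cdot|s,a)\|_1 .
\]
The environment is \emph{admissible} if every MDP in it is supported on $G$ and has diameter at most $D$, and $\sum_t\delta_t\le V$. So $V$ bounds the quantity $V_r^T+V_p^T$ of \cite{li}. As in that paper, the regret of an algorithm $\mathfrak A$ is
\[
\Delta(\mathfrak A,T)=v^{*,T}(s_1)-\sum_{t=1}^Tr_t(s_t,a_t),
\]
where $v^{*,T}(s_1)$ is the largest expected total reward of a policy that knows the environment. The minimax regret is $\Delta^*=\inf_{\mathfrak A}\sup\E\,\Delta(\mathfrak A,T)$. The supremum is over admissible environments, and $\mathfrak A$ may be randomized and may know $G,D,V,T$.

\subsection{Entrywise-Restart Upper Confidence Reinforcement Learning (ER-UCRL)}
Set
\begin{gather}
\eps=\sqrt{\frac{DSA}T}+\Big(\frac{D^2\ell AV}T\Big)^{1/3},\qquad \lambda=\frac\eps D,\qquad w=\Big\lceil\frac{D\ell A}{\eps^2}\Big\rceil,\label{eq:param}\\
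J=\lceil\log_2(S/\ell)\rceil,\qquad \theta_j=2^j/\sqrt D,\qquad \iota=72\ln(SAT).\nonumber
\end{gather}
Note that $S/\ell\le2^J\le2S/\ell\le S$. For $0\le j\le J$, cut time into consecutive \emph{windows of level $j$} of length $2^jw$, the last one possibly shorter. Windows of level $0$ are \emph{blocks} and windows of level $J$ are \emph{phases}. Each block is divided into episodes.

The following statistics are computed for each pair $(s,a)$ at the start of an episode and are kept fixed during it. Let $n_j$ be the number of earlier plays of the pair in the current window of level $j$, and let $\hat p_j(s')$ be the fraction of them that led to $s'$. Let $\hat r$ be the empirical mean reward of the pair in the current block. Empty averages are zero. Put
\[
c_j=\sqrt{\iota/(n_j+1)},\qquad\text{so that } c_0\ge c_1\ge\dots\ge c_J .
\]

Each entry $(s,a,s')$ with $s'\sim s$ receives a \emph{level}. At a junction the level is $0$. At a corridor state it is the largest $j\le J$ with $\hat p_j(s')\ge\theta_j^2$, or $0$ if there is none. For an entry of level $j$, put
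\[
\hat p(s')=\hat p_j(s'),\qquad \beta(s')=2c_j\sqrt{\hat p(s')}+2c_j^2 .
\]
Roughly, the memory of a corridor entry is proportional to the square root of its size. The intuition is that frequently crossed edges join states of similar bias, so drift in their probabilities does less harm.

With $\hat Lu=\sum_{s'\sim s}\hat p(s')\partial u(s')$, define the index
\[
I_u(s,a)=\hat r+2c_0+\hat Lu+b(u),\qquad
b(u)=\begin{cases}\sum_{s'\sim s}\beta(s')|\partial u(s')|&\text{at a corridor state},\\ c_0^2/\lambda&\text{at a junction}.\end{cases}
\]
The numbers $\hat p(s')$ may sum to more than one, which does not affect the analysis. The maximum in Alg.~\ref{alg} exists by continuity.

\begin{algorithm}
\caption{ER-UCRL}\label{alg}
\begin{algorithmic}[1]
\For{each episode}
\State Compute the statistics and the levels.
\State Choose $u:\mathcal S\to[0,2D]$ to maximize $\min_s\max_aI_u(s,a)$.
\Repeat
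\State Play $a_t\in\arg\max_aI_u(s_t,a)$.
\Until{the block ends, or the pair just played has been played $2^i-1$ times in the block for some $i\ge1$.}
\EndFor
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. Doubling episodes come from \cite{jao}, span-constrained planning from \cite{regal}, and entrywise Bernstein intervals with restarts from \cite{li}. Chen and Luo \cite{chenluo} forget costs and transitions at different rates, and \cite{whl} tunes restarts to the variance in bandits. Our analysis uses total-variance arguments and a fixed reference function, in the spirit of \cite{azar,zhangji,zamir}. What is new is the rule for the levels and the link between the bias and the maximum leaf number (Lemma~\ref{lem:coarea}).

\section{Fundamental Limit on a Support Graph}\label{sec:limit}
\subsection{Lower Regret Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0>0$ with the following property. Let $A\ge4$ be at least the maximum degree of $G$, and let $D\ge12R$, $T\ge2^{12}D\ell A$ and $V\ge0$. Then
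\[
\Delta^*\ge C_0\min\Big\{T,\ \sqrt{D\ell AT}+(D^2\ell AV)^{1/3}T^{2/3}\Big\}.
\]
This holds even if the rewards are deterministic, known and constant in time, and every pair has at most two successors.
\end{theorem}
\begin{proof}
We place the two-state gadget of \cite{jao} on the leaves of a spanning tree and redraw its best action periodically, as in \cite{besbes,mao}. The tree must have many leaves and also be shallow. By Lemma~\ref{lem:tree}, $G$ has a rooted spanning tree of depth at most $3R$ with a set $X$ of childless vertices such that $\ell/39\le|X|\le\ell$. Put $n=|X|A\ge4$, $q=4/D\le1/3$, and
\[
W=\min\Big\{T,\Big\lceil\max\Big\{2^{12}nD,\Big(\frac{nT^2}{DV^2}\Big)^{1/3}\Big\}\Big\rceil\Big\},\qquad \eps_0=\frac1{32}\sqrt{\frac{nD}W},
\]
with $W=T$ if $V=0$. Then $W\ge2^{12}nD$ and $\eps_0\le1/8$.

\emph{The instances.} The base MDP is as follows.
\begin{itemize}
\item At $x\in X$, every action pays $1$ and moves to the parent of $x$ with probability $q$. Otherwise the state is unchanged.
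\item At $s\notin X$, every action points to a tree neighbor, and every tree neighbor has an action pointing to it. An action pointing outside $X$ pays $1/2$ and moves surely. An action pointing into $X$ pays $0$ and moves with probability $q$, and otherwise stays.
\end{itemize}
Cut time into $\lfloor T/W\rfloor$ periods of length $W$, and use the base MDP in any remaining steps. In each period, independently and uniformly, declare one of the $n$ pairs at states of $X$ to be \emph{good}. Lower its probability of moving to $q'=q(1-2\eps_0)$.

Only the first and last moves of a tree path can be slow, and the good action can be avoided. So all diameters are at most $2/q+6R\le D$. If $W=T$ there is no variation. Otherwise there are at most $T/W$ changes, each of size at most $4\eps_0q$, and their total is at most $\frac T2\sqrt{n/(DW^3)}\le V$. Thus every realization is admissible.

\emph{Reduction to counting.} Let $h=1/(2q)=D/8$ on $X$ and $h=0$ elsewhere. Then $r+L_th$ equals $1/2+\eps_0$ at the good pair and $1/2$ at every other pair. Hence every policy has expected total reward
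\begin{equation}\label{eq:count}
T/2+\eps_0\,\E N+h(s_1)-\E\,h(s_{T+1}),
\end{equation}
where $N$ is the number of steps at which the currently good pair is played.

\emph{The informed policy.} In each period it goes to the good leaf, in expected time at most $D$. It then plays the good action there and the action pointing to that leaf at its parent. After $i$ further steps it is at the leaf with probability $(q+q'(1-q-q')^i)/(q+q')\ge1/2$. So it makes at least $(W-D)/2\ge7W/16$ good plays per period in expectation.

\emph{The learner.} Fix a period and the good pairs of the earlier periods. Let $P_i$ be the law of the history up to the end of this period when pair $i$ is good, and let $P_0$ be the law when no pair is good. Let $N_i$ count the plays of $i$ in the period. Since $q'\ge3q/4$ and $1-q'\ge2/3$, the chain rule gives
\[
\mathrm{KL}(P_0\|P_i)\le\frac{(q-q')^2}{q'(1-q')}\,\E_{P_0}N_i\le\frac{32\eps_0^2}D\,\E_{P_0}N_i .
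\]
By Pinsker's inequality, Jensen's inequality and $\sum_iN_i\le W$,
\[
\frac1n\sum_i\E_{P_i}N_i\le\frac Wn+W\sqrt{\frac{16\eps_0^2W}{nD}}\le\frac W4+\frac W8=\frac{6W}{16}.
\]

The periods cover at least $T/2$ steps. By \eqref{eq:count}, the expected regret, averaged over the good pairs, is at least $\eps_0T/32-D/8$. Since $\eps_0T\ge\eps_0W\ge2nD\ge8D$, this is at least $\eps_0T/64$. Finally, the definition of $W$ gives
\[
32\,\eps_0T\ge\max\Big\{\sqrt{nDT},\ \tfrac1{\sqrt2}\min\big\{T/64,\ (nD^2V)^{1/3}T^{2/3}\big\}\Big\},
\]
and $n\ge\ell A/39$.
\end{proof}

\subsection{Matching Upper Regret Bound}
\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, in every admissible environment,
\[
\E\,\Delta(\text{ER-UCRL},T)\le C\ln^3(SAT)\,(1+S^2\eps)\Big(\sqrt{DSAT}+(D^2\ell AV)^{1/3}T^{2/3}\Big),
\]
where $\eps$ is given by \eqref{eq:param}.
\end{theorem}
\begin{proof}
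The claim is a bound $O(\iota^3(\eps T+S^2\eps^2T))$. Let $\kappa\in(0,1]$ be the absolute constant fixed in Lemma~\ref{lem:potential}. The regret never exceeds $T$, so we may assume $S\eps\le\kappa$. Then
\begin{equation}\label{eq:mu}
\lambda\le\mu\le1/D,\qquad\text{where }\mu=\kappa/(2^JD).
\end{equation}
Also $w\le2D\ell A/\eps^2$, and so $2^Jw\le4DSA/\eps^2\le4T$. Hence there are at most $5T/(2^Jw)$ phases and $5T/w$ blocks.

\emph{Notation for a block.} The symbols $r,p,L,Q,g,h$ refer to the MDP at the first step of the block, with $g,h$ as in Prop.~\ref{prop:bellman}. A superscript $\circ$ refers instead to the first step of the phase containing the block. Let $d_j$ be the sum of $\delta_t$ over the window of level $j$ containing the block, and put
\[
\alpha=\lambda+\sum_{j=0}^J2^{-j}d_j,\qquad \zeta=\alpha D,\qquad f=h+\alpha h^2 .
\]
All these objects are deterministic, and $d_j\le2^j\alpha$, $\lambda\le\alpha\le\zeta$ and $\eps\le\zeta$. In sums over $t$, they take their values in the block containing $t$. Since $\sum_td_j\le2^jwV$,
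\begin{equation}\label{eq:zeta}
\sum_t\zeta\le\eps T+(J+1)DwV\le(2J+3)\eps T .
\end{equation}
Call the block \emph{calm} if $\zeta\le\kappa$. In a calm block, $f$ takes values in $[0,2D]$ and $|\partial f|\le3|\partial h|$.

\emph{The benchmark.} Throughout any block, $r_t+L_th\le g+Dd_0\le g+\zeta$ for all pairs. Taking expectations under any policy and telescoping within each block gives
\begin{equation}\label{eq:bench}
v^{*,T}(s_1)\le\sum_t(g+\zeta)+5DT/w .
\end{equation}

\emph{The learner.} Put $\omega(s)=\sum_{s'\sim s}|h^\circ(s')-h^\circ(s)|$ and
\begin{equation}\label{eq:xi}
\xi(s,a)=\begin{cases}
\dfrac{c_0^2}\eps+\dfrac{c_0^2}\mu+\dfrac{c_J^2}\lambda+\dfrac{\omega(s)}\eps\displaystyle\sum_{j<J}2^jc_j^2&\text{at a corridor state},\\[3mm]
\dfrac{c_0^2}\lambda+\dfrac{Sc_0^2}\mu&\text{at a junction}.
\end{cases}
\end{equation}
Lemma~\ref{lem:valid} defines when an episode of a calm block is \emph{valid}. This is decided at the start of the episode, and with probability at least $1-1/T$ all such episodes are valid. For a valid episode, Lemma~\ref{lem:potential} provides $\Phi:\mathcal S\to[0,4D]$, determined at its start, such that at each of its steps
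\begin{equation}\label{eq:step}
g-r_t(s_t,a_t)\le L_t\Phi(s_t,a_t)+O\big(\zeta+\xi(s_t,a_t)\big).
\end{equation}
In all other episodes put $\Phi=0$. Then \eqref{eq:step} also holds in blocks that are not calm, since there $1\le\zeta/\kappa$. The invalid episodes of calm blocks cost at most $1$ in expectation.

The term $L_t\Phi(s_t,a_t)$ is the conditional mean of $\Phi(s_{t+1})-\Phi(s_t)$, and these increments sum to at most $4D$ in each episode. A block has at most $1+SA\log_2(T+1)\le SA\iota$ episodes. With \eqref{eq:zeta} and \eqref{eq:bench}, we obtain
\begin{equation}\label{eq:total}
\E\,\Delta(\text{ER-UCRL},T)\le O\Big(J\eps T+\iota S\eps^2T+\E\sum_t\xi(s_t,a_t)\Big).
\end{equation}

\emph{Summing the errors.} At any step of an episode, each pair has been played at most $n_0\le n_j$ times since the episode began. So at the $i$-th play of a pair in a window of level $j$, we have $i\le2(n_j+1)$ and $c_j^2\le2\iota/i$. The sum of $c_j^2$ over the plays of that pair in that window is therefore at most $2\iota(1+\ln T)\le\iota^2$.

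A phase has at most $2^{J-j}$ windows of level $j$. There are at most $4\ell$ junctions by Prop.~\ref{prop:bk}. By Lemma~\ref{lem:coarea}, the sum of $\omega(s)$ over corridor states is at most $15\ell D$. So the sum of $\xi(s_t,a_t)$ over a phase is at most
\[
\iota^2A\Big(\frac{2^JS}\eps+\frac{2^JS}\mu+\frac S\lambda+\frac{15J2^J\ell D}\eps+\frac{2^J4\ell}\lambda+\frac{2^J4\ell S}\mu\Big)
=O\Big(\iota^22^JA\Big(\frac{J\ell D}\eps+S^2D\Big)\Big).
\]
Here we used \eqref{eq:size}, $S\le2^J\ell$ and $1/\mu=O(SD/\ell)$. There are at most $5T\eps^2/(2^JD\ell A)$ phases. Hence $\sum_t\xi(s_t,a_t)=O(\iota^2(J\eps T+S^2\eps^2T))$. Substituting in \eqref{eq:total} and using $J\le\iota$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:lower}, suppose that
\begin{equation}\label{eq:range}
\sqrt{\frac{S^3A}{D\ell^2T}}\le V\le\frac T{D^2\ell AS^6}.
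\end{equation}
Then $\Delta^*$ equals $(D^2\ell AV)^{1/3}T^{2/3}$ up to a factor $O(\ln^3(SAT))$.
\end{corollary}
\begin{proof}
The left inequality says that the second term of $\eps$ is the larger one. The right inequality says that this term is at most $S^{-2}$. Now apply the two theorems.
\end{proof}

Condition \eqref{eq:range} holds for all large $T$ whenever $V=T^a$ with $-1/2<a<1$.

\section{Discussions}\label{sec:disc}
Table~\ref{tab} applies Corollary~\ref{cor} to some patterns. Apart from the last row, all have $\Gamma\le5$, so \eqref{eq:li} assigns them the same coefficient $D\sqrt{SA}$. Their true coefficients differ by up to $S^{1/3}$. The hard instances on the comb have $\Gamma=2$, and they are harder by this factor than the whole birth-and-death class, where $\Gamma=3$. So no bound in terms of $D,S,A,\Gamma,V,T$ alone can be tight for all patterns.

\begin{table}[h]
\centering
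\caption{Coefficient of $V^{1/3}T^{2/3}$ in the minimax regret, up to logarithmic factors}\label{tab}
\begin{tabular}{lll}
\toprule
Support graph & $\ell$ & Coefficient\\
\midrule
Path (one queue) or cycle & $2$ & $(D^2A)^{1/3}$\\
Tree of maximum degree three with $k$ leaves & $k$ & $(D^2kA)^{1/3}$\\
Comb (a path with a leaf attached to each vertex) & $S/2$ & $(D^2SA)^{1/3}$\\
Ladder or square grid (two queues) & $\Theta(S)$ & $(D^2SA)^{1/3}$\\
Any graph of minimum degree at least three & $\Theta(S)$ & $(D^2SA)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

For bounded degree, dividing \eqref{eq:li} by the optimal rate gives the factor $D^{1/3}S^{1/2}A^{1/6}\ell^{-1/3}$ stated in the Introduction. The comparison with a high-probability bound is made by taking failure probability $1/T$. Theorem~\ref{thm:lower} also shows that a term of order $\sqrt T$ must be added to \eqref{eq:li} when $V$ is very small.

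The complete graph corresponds to unrestricted MDPs. Applying Theorem~\ref{thm:lower} to a balanced binary spanning tree recovers the order of the lower bound in \cite{mao,zhou}. Theorem~\ref{thm:upper} attains it in the range \eqref{eq:range}. This saves a factor $(DS)^{1/3}$ over \cite{weiluo}, whose algorithm needs less prior knowledge.

The results have three limitations. First, we do not claim tightness outside \eqref{eq:range}. For instance, at $V=0$ our bounds differ by $\sqrt{S/\ell}$. Second, ER-UCRL uses $G,D,V,T$, and we make no claim about the cost of its planning step. Third, if some edges can be crossed in one direction only, Theorem~\ref{thm:upper} still applies to the underlying undirected graph, but the construction in Theorem~\ref{thm:lower} needs both directions.

\section{Conclusion}\label{sec:concl}
We determined, up to logarithmic factors, the long-horizon minimax regret of drifting MDPs supported on a given undirected graph. The graph enters only through its maximum leaf number. Sparsity therefore lowers the order of the regret only when almost all states have exactly two neighbors, and it can then remove the number of states from the leading term entirely. Finding the corresponding quantity for directed graphs remains open.

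\section*{Appendix}
\subsection{Shallow Spanning Trees with Many Leaves}
\begin{lemma}\label{lem:tree}
$G$ has a rooted spanning tree of depth at most $3R$ with at least $\ell/39$ childless vertices.
\end{lemma}
\begin{proof}
Take a breadth-first tree, and let $k$ be its number of childless vertices. We may assume $k<\ell/39$. Call a vertex \emph{plain} if it is not the root and has exactly one child. At most $2k$ vertices are not plain. A \emph{chord} is an edge of $G$ outside the tree. Let $m$ be the number of vertices that are endpoints of chords. The root is not one of them.

Let $Z$ consist of the non-plain vertices and the chord endpoints. The other vertices have degree two in $G$. They form at most $|Z|$ downward paths, since each maximal such path ends just above its own vertex of $Z$. Any spanning tree omits at most one edge incident to such a path, so it has at most two leaves on that path. Hence $\ell\le3|Z|\le6k+3m$.

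At most $2k$ vertices have a non-plain parent. Indeed, mapping each of them to the first non-plain vertex at or below it is injective. So at least $m-2k\ge\ell/3-4k\ge9\ell/39$ plain vertices $x$ have a child $v$ lying on a chord $vv'$.

If such an $x$ has depth $i$, then $v'$ has depth $i$, $i+1$ or $i+2$. Let $\phi(x)$ be the ancestor of $v'$ at depth $i$, possibly $v'$ itself. Then $\phi(x)\ne x$, for otherwise $v'$ would be $x$ or a child of $v$, and $vv'$ would be a tree edge. Thus $v$ is joined to $\phi(x)$ by a path of length at most three whose other vertices have depth $i+1$ or $i+2$.

Keep at least a third of these $x$, all with the same depth modulo three. The graph with edges $\{x,\phi(x)\}$ is three-colorable, since none of its subgraphs has more edges than vertices. Keeping the largest color class gives a set $X$ with $|X|\ge\ell/39$ and $\phi(X)\cap X=\emptyset$.

Every non-root vertex outside $X$ now reaches a vertex of smaller depth in at most three steps within $G-X$, through its parent or through the path above. So $G-X$ has a spanning tree in which all depths have at most tripled. Attach each $x\in X$ to its original parent, which is not in $X$.
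\end{proof}

\subsection{Relation between the Bias and the Maximum Leaf Number}
\begin{lemma}\label{lem:coarea}
Consider an MDP supported on $G$ with diameter at most $D$, and let $h$ be as in Prop.~\ref{prop:bellman}. Then
\[
\mathrm{TV}(h):=\sum_{s\ \mathrm{corridor}}\ \sum_{s'\sim s}|h(s')-h(s)|\le15\ell D .
\]
\end{lemma}
\begin{proof}
Let $U$ induce a connected subgraph. We claim that at most $3\ell$ of the pairs $(s,s')$ in the sum have exactly one member in $U$.

The outside neighbors of $U$ can all be attached as leaves to a spanning tree of $U$, so there are at most $\ell$ of them. This gives at most $2\ell$ pairs with $s\notin U$. If $s\in U$ and $|U|\ge2$, then $s$ has one neighbor inside $U$ and one outside. It is thus a leaf of every spanning tree of $U$, and there are at most $\ell$ such pairs. If $|U|=1$, there are at most $2\le\ell$ pairs with $s\in U$. This proves the claim.

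Fix a state $o$. Suppose that $F$ takes values in $[0,B]$ and that every $s\ne o$ has a neighbor with a strictly smaller value of $F$. Then each nonempty set $\{F\le x\}$ is connected, because descending from any of its points leads to $o$. Integrating the claim over $x\in[0,B]$ gives $\mathrm{TV}(F)\le3\ell B$.

Let $\tau$ be as in Prop.~\ref{prop:bellman}. At every $s\ne o$ some action has $L\tau=-1$, and every action has $Lh\le g-r\le1$. For that action, $L(2\tau)$ and $L(h+2\tau)$ are both negative. So $2\tau$ and $h+2\tau$ have the descent property, with $B=2D$ and $B=3D$. Therefore $\mathrm{TV}(h)\le\mathrm{TV}(h+2\tau)+\mathrm{TV}(2\tau)\le15\ell D$.
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:upper}}
We use the notation of the proof of Theorem~\ref{thm:upper}. For a pair and an episode, let $\bar p_j$ be the average of the true rows $p_t(\cdot|s,a)$ over the $n_j$ plays used for $\hat p_j$. Define $\bar r$ in the same way at level $0$. If there are no such plays, use $p$ and $r$. Then
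\begin{equation}\label{eq:drift}
\|\bar p_j-p(\cdot|s,a)\|_1\le2^j\alpha,\qquad|\bar r-r|\le\alpha .
\end{equation}
Let $\bar L,\bar Q$ be the operators of $\bar p_0$.

\begin{lemma}\label{lem:valid}
Call an episode of a calm block valid if, for all pairs, levels and neighbors,
\begin{gather}
\Big|\sqrt{\hat p_j(s')}-\sqrt{\bar p_j(s')}\Big|\le c_j,\qquad|\hat r-\bar r|\le2c_0,\label{eq:E1}\\
|(\hat L-\bar L)F|\le\tfrac\lambda9\bar QF+c_0^2/\lambda\quad\text{at junctions, for }F\in\{f,h^\circ\}.\label{eq:E2}
\end{gather}
With probability at least $1-1/T$, all episodes of calm blocks are valid.
\end{lemma}
\begin{proof}
When there are no samples, the inequalities hold because $c_j^2=\iota\ge2$. Let $x=\iota/18$. Fix a window, a pair and a neighbor $s'$. Apply Prop.~\ref{prop:freedman} to the indicators that the pair is played and leads to $s'$, with the current action included in the past, and with each $\gamma\in\{1,1/2,\dots,1/T\}$.

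Let $N$ be the sum of the indicators up to any time and $M$ the sum of their conditional means. Taking $1/\gamma=\max\{1,\lceil\sqrt{M/x}\rceil\}$ gives $|N-M|\le2\sqrt{Mx}+x$. Solving the two quadratic inequalities gives $|\sqrt N-\sqrt M|\le3\sqrt x$. Since $9x/n_j\le c_j^2$, the first part of \eqref{eq:E1} follows. The same argument applies to rewards in $[0,1]$. It gives $|\sqrt{\hat r}-\sqrt{\bar r}|\le c_0$, and hence the second part.

For \eqref{eq:E2}, apply Prop.~\ref{prop:freedman} to $F(s_{t+1})-F(s_t)$ at the plays of the pair in the block, with $B=2D$ and $\gamma=\lambda/9$, and divide by $n_0$. This is allowed because $F$ is deterministic.

There are at most $S^3AT^2+2SAT$ applications in all. Each fails with probability at most $2(SAT)^{-4}$, so the union bound gives the claim.
\end{proof}

From now on we fix a valid episode. Put $\eta=\alpha\sqrt D$, so that $\eta^2=\alpha\zeta\le\alpha$. By \eqref{eq:drift}--\eqref{eq:E2},
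\begin{gather}
r-\alpha\le\hat r+2c_0\le r+\alpha+4c_0,\label{eq:rew}\\
|(\hat L-L)F|\le\tfrac\lambda9QF+c_0^2/\lambda+3\zeta\quad\text{at junctions, for }F\in\{f,h^\circ\}.\label{eq:jun}
\end{gather}

\begin{lemma}\label{lem:entry}
For a corridor entry of level $j$, write $p=p(s'|s,a)$, $y=\sqrt p$ and $c=c_j$. Then
\[
\text{(a) }|\hat p-p|\le\beta+\eta y+6\alpha,\qquad
\text{(b) }\beta\le2cy+10c^2+2\alpha,\qquad
\text{(c) }y\le4\theta_j+c\ \text{ if }j<J .
\]
\end{lemma}
\begin{proof}
Let $\hat y=\sqrt{\hat p}$. The drift bound $2^j\alpha$ in \eqref{eq:drift} equals $\alpha$ if $j=0$. If $j\ge1$, it equals $\eta\theta_j\le\eta\hat y$ by the choice of level. With \eqref{eq:E1}, this gives
\begin{equation}\label{eq:raw}
|\hat p-p|\le(2c+\eta)\hat y+c^2+\alpha .
\end{equation}
Solving for $\hat y$ and using $\eta\le\sqrt\alpha$ yields $\hat y\le y+3c+2\sqrt\alpha$. Inserting this in $\beta=2c\hat y+2c^2$ gives (b). It also gives $\eta\hat y\le\eta y+3c\sqrt\alpha+2\alpha\le\eta y+c^2+5\alpha$, which turns \eqref{eq:raw} into (a).

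If $j<J$, then $\hat p_{j+1}(s')<\theta_{j+1}^2=4\theta_j^2$. Since $c_{j+1}\le c$ and $\alpha\le1/D$,
\[
y\le\sqrt{\bar p_{j+1}(s')}+\sqrt{2^{j+1}\alpha}\le(2\theta_j+c)+2\theta_j .\qedhere
\]
\end{proof}

The next lemma shows that the intervals need not be widened for drift. The convex correction in $f=h+\alpha h^2$ pays for the older samples.

\begin{lemma}\label{lem:optimism}
$\min_s\max_aI_f(s,a)\ge g-32\zeta$.
\end{lemma}
\begin{proof}
Fix $s$ and take an action with $Lh=g-r\ge-1$. By \eqref{eq:square},
\[
r+Lf=g+2\alpha h(s)Lh+\alpha Qh\ge g-2\zeta+\alpha Qh .
\]
At a junction, \eqref{eq:jun} and $Qf\le9Qh$ give $\hat Lf+b(f)\ge Lf-\alpha Qh-3\zeta$. At a corridor state, Lemma~\ref{lem:entry}(a) gives
\[
\hat Lf+b(f)\ge Lf-\sum_{s'\sim s}(\eta y+6\alpha)|\partial f|\ge Lf-\alpha Qh-29\zeta .
\]
The last step holds because there are at most two neighbors, $6\alpha|\partial f|\le12\zeta$, and $\eta y|\partial f|\le3\eta y|\partial h|\le\alpha p(\partial h)^2+\frac94\zeta$. Now add the left inequality of \eqref{eq:rew}.
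\end{proof}

\begin{lemma}\label{lem:accuracy}
Let $u:\mathcal S\to[0,2D]$ and $z=u-h^\circ+D$, so that $z$ takes values in $[0,3D]$. For every pair,
\[
I_u\le r+Lu+O(\alpha Qu+\mu Qz+\zeta+\xi),
\]
where the implied constant is absolute and does not depend on $\kappa$.
\end{lemma}
\begin{proof}
By \eqref{eq:rew} and $c_0\le\eps+c_0^2/\eps$, we have $\hat r+2c_0\le r+O(\zeta+\xi)$. By \eqref{eq:mu} and $\partial h^\circ=\partial u-\partial z$,
\begin{equation}\label{eq:Qh}
\lambda Qh^\circ\le2\alpha Qu+2\mu Qz .
\end{equation}

\emph{Junctions.} Here $b(u)\le\xi$ and $(\hat L-L)u=(\hat L-L)h^\circ+(\hat L-L)z$. The first term is bounded by \eqref{eq:jun} and \eqref{eq:Qh}. For the second, \eqref{eq:E1} and $D\le1/\mu$ give
\[
|(\hat L-\bar L)z|\le\sum_{s'\sim s}\big(2c_0\sqrt{\bar p_0(s')}+c_0^2\big)|\partial z|\le\mu\bar Qz+4Sc_0^2/\mu .
\]
By \eqref{eq:drift}, $|(\bar L-L)z|\le3\zeta$ and $\mu\bar Qz\le\mu Qz+9\zeta$. This proves the claim at junctions.

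\emph{Corridor states.} By parts (a) and (b) of Lemma~\ref{lem:entry},
\[
\hat Lu+b(u)-Lu\le\sum_{s'\sim s}\big(4cy+\eta y+20c^2+10\alpha\big)|\partial u| ,
\]
and there are at most two neighbors. Three of the terms are bounded by
\[
\eta y|\partial u|\le\alpha p(\partial u)^2+\zeta,\qquad c^2|\partial u|\le2c_0^2/\mu,\qquad\alpha|\partial u|\le2\zeta .
\]
It remains to bound $cy|\partial u|$. For an entry of level $J$, it is at most $\lambda p(\partial u)^2+c_J^2/\lambda$.

For an entry of level $j<J$, use $|\partial u|\le|\partial z|+|\partial h^\circ|$. First, $cy|\partial z|\le\mu p(\partial z)^2+c_0^2/\mu$. Next, Lemma~\ref{lem:entry}(c) gives $y\le\min\{y,4\theta_j\}+c\le2\sqrt{y\theta_j}+c$. Since $\sqrt D\,\theta_j=2^j$,
\[
cy\le2c\sqrt{y\theta_j}+c^2\le\frac{\eps y}{\sqrt D}+\frac{2^jc_j^2}\eps+c_0^2 .
\]
Multiplying by $|\partial h^\circ|\le D$ gives
\[
cy|\partial h^\circ|\le\lambda p(\partial h^\circ)^2+\eps+\frac{2^jc_j^2}\eps|\partial h^\circ|+\frac{c_0^2}\mu .
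\]
Sum over the neighbors, and apply \eqref{eq:Qh} and the definition \eqref{eq:xi}.
\end{proof}

\begin{lemma}\label{lem:potential}
For a suitable absolute constant $\kappa$, every valid episode has a function $\Phi:\mathcal S\to[0,4D]$, determined at its start, that satisfies \eqref{eq:step}.
\end{lemma}
\begin{proof}
Let $u$ be the function chosen by the algorithm, let $z=u-h^\circ+D$, and consider a pair played in the episode. Since $f$ was a candidate in the planning step, Lemma~\ref{lem:optimism} gives $I_u\ge g-32\zeta$ at this pair. By Lemma~\ref{lem:accuracy}, there is an absolute constant $C_1\ge1$, independent of $\kappa$, such that
\begin{equation}\label{eq:Y}
g-r\le Lu+Y,\qquad\text{where }Y=C_1(\alpha Qu+\mu Qz+\zeta+\xi).
\end{equation}
We fix $\kappa=1/(20C_1)$.

Every pair satisfies $r^\circ+L^\circ h\le g+Dd_J$, and so $g^\circ\le g+Dd_J$. Hence
\[
r+Lh^\circ\le g^\circ+Dd_J\le g+2^{J+1}\zeta .
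\]
With \eqref{eq:Y}, this gives $-Lu\le1+Y$ and $-Lz\le Y+2^{J+1}\zeta$. Now apply \eqref{eq:square}, using $0\le u\le2D$, $0\le z\le3D$ and $\mu D=2^{-J}\kappa$:
\[
\alpha Qu\le\alpha L(u^2)+4\zeta(1+Y),\qquad \mu Qz\le\mu L(z^2)+6\kappa Y+12\zeta .
\]
Let $\Psi=\alpha u^2+\mu z^2$, which takes values in $[0,13\kappa D]$. Since $\zeta\le\kappa$, we get
\[
Y\le C_1(L\Psi+10\kappa Y+17\zeta+\xi),\qquad\text{and therefore}\qquad Y\le2C_1(L\Psi+17\zeta+\xi).
\]
Thus $\Phi=u+2C_1\Psi$ takes values in $[0,4D]$ and satisfies $g-r\le L\Phi+2C_1(17\zeta+\xi)$. Replacing $r$ and $L$ by $r_t$ and $L_t$ costs at most $4Dd_0\le4\zeta$.
\end{proof}

\end{document}
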